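\documentclass[12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\Inf}{\mathsf{I}}
\newcommand{\bs}{\boldsymbol{\sigma}}

\begin{document}
\begin{frontmatter}
\title{Approximation thresholds for the distributionally robust\\ shortest path problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how well the distributionally robust shortest path problem with linear expectation constraints, or equivalently the min-max shortest path problem with a polyhedral uncertainty set, can be approximated in terms of the number $m$ of arcs. A simple algorithm has ratio $\sqrt m$. We prove that no polynomial-time algorithm has ratio $m^{1/2-\varepsilon}$ unless the randomized exponential time hypothesis fails, even if every expectation constraint is an upper bound on the total cost of a path. We also find the exact exponent for series-parallel networks of every fixed depth $k$. Rounding a lifted relaxation of the standard mixed-integer formulation gives ratio $m^{k/(2k+1)}$, up to a factor polylogarithmic in the input size, whereas $m^{k/(2k+1)-\varepsilon}$ is impossible under the same hypothesis. The hard instances have $m^{(\log\log m)^{O(1)}}$ constraints.
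\end{abstract}

\begin{keyword}
shortest path problem; distributionally robust optimization; polyhedral uncertainty; approximation algorithms; hardness of approximation
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

Routes often have to be chosen from indirect data, such as the total durations of earlier trips or the frequency with which an arc was traversed on time. Ketkov, Prokopyev and Burashnikov \cite{KPB} model this situation by the \textit{distributionally robust shortest path problem} (DRSPP). Observed totals give linear constraints on the expected arc costs, and censored observations give probability constraints for individual arcs. The decision-maker seeks a path with the least worst-case expected cost over all distributions satisfying these constraints.

It is shown in \cite{KPB} that DRSPP is polynomially solvable without expectation constraints. With them, it is equivalent to the min-max shortest path problem with a polyhedral uncertainty set, which is $NP$-hard and has a compact mixed-integer programming (MIP) formulation. The hardness argument, however, rests on instances with two scenarios, and such instances can be approximated arbitrarily well \cite{ABV}. Moreover, the MIP instances in \cite{KPB} are solved within about a second. This leaves open how much solution quality an efficient method must give up when it uses aggregate information. We answer this question in terms of the size of the network.

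\subsection{Related literature}\label{subsec:lit}

Uncertainty given by a \textit{list of scenarios} is comparatively well understood. The shortest path problem with $K$ scenarios is hard to approximate within $\log^{1-\varepsilon}K$ \cite{KZ09}; see also \cite{CMM}. It admits an $O(\sqrt{|N|\log K/\log\log K})$-approximation on networks with node set $N$ \cite{KZ18}, and a polylogarithmic approximation in quasi-polynomial time \cite{LXZ}. These algorithms do not apply to a polytope given by inequalities, which may have exponentially many vertices.

For \textit{inequality descriptions}, one budget constraint \cite{BS} or a fixed number of knapsack constraints \cite{Poss} preserves polynomial solvability. Many disjoint budgets already make the problem APX-hard \cite{GL}. Disjoint unit budgets give the minimum label path problem \cite{HMS}, which is hard to approximate within $2^{\log^{1-\varepsilon}m}$ by the results on red-blue set cover in \cite{CDKM,DS}. Goel et al.\ \cite{GKTW} prove tight polynomial bounds for shortest paths with submodular costs. Their lower bound counts oracle queries, so it does not restrict an algorithm that can read the constraints.

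The closest algorithmic result is due to Chlamt\'a\v{c}, Makarychev and Vakilian \cite{CMV}. They obtain cube-root approximations for red-blue set cover and for the minimum satisfying assignment of monotone circuits of depth four. They also prove a fourth-root lower bound under an average-case conjecture. The closest hardness technique is that of Dinur and Manurangsi \cite{DM}, who use assignments to large random parts of a formula to prove nearly tight bounds for constraint satisfaction under the exponential time hypothesis. We are not aware of an earlier result that determines the approximation exponent of the shortest path problem under an explicitly given system of inequalities.

\subsection{Approach and contribution}\label{subsec:contribution}

Let $m$ be the number of arcs and $D_0$ the number of expectation constraints. Our bounds are collected below; $k\ge1$ and $\varepsilon>0$ are arbitrary constants.

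\begin{center}
\begin{tabular}{lcc}
\hline
Networks & Attainable ratio & Unattainable ratio\\
\hline
series-parallel of depth $k$ & $O\big(m^{k/(2k+1)}\log^k(m+D_0)\big)$ & $m^{k/(2k+1)-\varepsilon}$\\
arbitrary & $\sqrt m$ & $m^{1/2-\varepsilon}$\\
\hline
\end{tabular}
\end{center}

The lower bounds assume the randomized exponential time hypothesis, and running time is measured in the length of the whole input. The hard instances have $D_0\le m^{(\log\log m)^{O(1)}}$, so on them the logarithmic factor is $m^{o(1)}$. Thus the exact exponents are $1/3,\,2/5,\,3/7,\ldots$, with limit $1/2$. The $\sqrt m$ upper bound is a standard rounding argument. The other three entries are the contribution of this paper.

The algorithm for bounded depth uses the slack variables of the MIP formulation. To certify that a random path is cheap, we build a \textit{signed} combination of conditioned solutions of a lifted relaxation. Such a combination satisfies all the equations automatically, and only nonnegativity needs proof. If some coordinate has too large a variance, we condition on that coordinate instead, which fixes many routing decisions at once.

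In the lower bound, each expectation constraint corresponds to a partial assignment of a Boolean formula, and nested parallel branches carry hash values of such assignments. A path through a hard instance must rely either on hash collisions or on true agreement between assignments. We show that both require the same amount of entropy per level, and that these amounts add up over the levels.

The paper is organized as follows.
\begin{itemize}
\item Section \ref{sec:problem} recalls the model and defines the depth of a network.
\item Section \ref{sec:depth} gives the algorithm for bounded depth (Theorem \ref{thm:depth}).
\item Section \ref{sec:general} gives the general upper bound (Theorem \ref{thm:sqrt}) and both lower bounds (Theorems \ref{thm:hard} and \ref{thm:half}).
\item Section \ref{sec:conclusion} states what remains open.
\end{itemize}

\noindent\textbf{Notation.} Vectors and matrices are set in bold, $[q]=\{1,\ldots,q\}$ and $x_+=\max\{x,0\}$. The incidence vector of an arc set $P$ is $\mathbf 1_P$. Asymptotic notation may hide a dependence on $k$ and $\varepsilon$.

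\section{Problem formulation}\label{sec:problem}

\subsection{Distributionally robust shortest path problem}

Let $G=(N,A)$ be a directed network with source $s$, destination $t$ and $m=|A|$. Write $\mathbf G\mathbf y=\mathbf g$ for the flow-balance equations of a unit $s$--$t$ flow. The ambiguity set $\mathcal Q\neq\emptyset$ of \cite{KPB} consists of the distributions $\mathbb Q$ of the cost vector $\mathbf c$ that satisfy $D_0$ expectation constraints $\E_{\mathbb Q}\{\mathbf B\mathbf c\}\le\mathbf b$, support constraints $c_a\in[l_a,u_a]\subset\mathbb R_+$, and bounds on the probabilities that $c_a$ lies in given subintervals. DRSPP is the problem
\begin{equation}\tag{\textbf{F1}}\label{F1}
\OPT=\min_{P}\ \max_{\mathbb Q\in\mathcal Q}\ \E_{\mathbb Q}\{\mathbf c^\top\mathbf 1_P\},
\end{equation}
where $P$ ranges over $s$--$t$ paths.

We adopt the two regularity assumptions of \cite{KPB}: the nondegenerate probability bounds of each arc can be met strictly, and no left endpoint of a subinterval of an arc is also a right endpoint. By Theorem 2 of \cite{KPB}, one can then compute in polynomial time vectors $\mathbf 0\le\mathbf c^{min}\le\mathbf c^{max}$ such that \eqref{F1} is equivalent to
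\begin{equation}\tag{\textbf{F2}}\label{F2}
\min_P f(\mathbf 1_P),\qquad f(\mathbf y)=\max_{\mathbf c\in\mathcal S}\mathbf c^\top\mathbf y,\qquad
\mathcal S=\{\mathbf c:\ \mathbf c^{min}\le\mathbf c\le\mathbf c^{max},\ \mathbf B\mathbf c\le\mathbf b\}.
\end{equation}
When only support and expectation constraints are present, $c^{min}_a=l_a$ and $c^{max}_a=u_a$. We write $f(P)$ for $f(\mathbf 1_P)$. On $\mathbb R^A_+$ the function $f$ is monotone, subadditive and positively homogeneous. Linear programming duality gives
\begin{equation}\tag{\textbf{F3}}\label{F3}
f(\mathbf y)=\min_{\boldsymbol\lambda,\boldsymbol\mu,\boldsymbol\nu\ge\mathbf 0}
\big\{\mathbf b^\top\boldsymbol\lambda+(\mathbf c^{max})^\top\boldsymbol\nu-(\mathbf c^{min})^\top\boldsymbol\mu:\
\mathbf B^\top\boldsymbol\lambda+\boldsymbol\nu-\boldsymbol\mu=\mathbf y\big\}.
\end{equation}
Minimizing also over binary flows $\mathbf y$ yields the MIP formulation of \cite{KPB}.

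A randomized algorithm has \textit{ratio} $\alpha$ if, with probability at least $2/3$, it returns a path $P$ with $f(P)\le\alpha\,\OPT$.

\subsection{Series-parallel networks}

A \textit{network of depth $0$} is a directed path with at least one arc. For $k\ge1$, a \textit{block of depth $k$} is a parallel composition of one or more networks of depth $k-1$, called its \textit{branches}. A \textit{network of depth $k$} is a series composition of one or more blocks of depth $k$.

Since a composition may have a single term, depth $k$ includes all smaller depths. Depth one already contains the representatives selection problem, in which one item is picked from each of several groups. The decomposition can be computed efficiently \cite{VTL}, and we regard it as given. For a network or block $H$ of the decomposition, $m_H$ is its number of arcs, and a \textit{route} through $H$ is a path between its two terminals.

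\section{Networks of bounded depth}\label{sec:depth}

The continuous relaxation of the MIP formulation is too weak for our purpose.

\begin{example}
Take $\sqrt m$ blocks in series, each made of $\sqrt m$ parallel arcs with support $[0,1]$. Bound the total expected cost of each block by $1$. Every path has worst-case cost $\sqrt m$, while the uniform fractional flow has worst-case cost $1$.\hfill$\square$
\end{example}

Fix $\theta>0$. Let $\mathcal C$ be the cone of all vectors $\bs=(\sigma_0,\mathbf y,\boldsymbol\lambda,\boldsymbol\mu,\boldsymbol\nu,\xi)\ge\mathbf 0$ with
\begin{equation}\label{eq:cone}
\begin{gathered}
\mathbf G\mathbf y=\sigma_0\mathbf g,\qquad
\mathbf B^\top\boldsymbol\lambda+\boldsymbol\nu-\boldsymbol\mu=\mathbf y,\\
\mathbf b^\top\boldsymbol\lambda+(\mathbf c^{max})^\top\boldsymbol\nu-(\mathbf c^{min})^\top\boldsymbol\mu+\xi=\theta\sigma_0 .
\end{gathered}
\end{equation}
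These vectors have $K=3m+D_0+2$ coordinates, and we identify each arc with its coordinate in $\mathbf y$. We say that $\mathbf X\in\mathcal C$ \textit{dominates} an arc set $P$ if $X_a\ge1$ for all $a\in P$. By \eqref{F3} and monotonicity,
\begin{equation}\label{eq:dom}
f(P)\le\theta X_0\quad\text{whenever $\mathbf X\in\mathcal C$ dominates $P$.}
\end{equation}

We lift \eqref{eq:cone} in the manner of Sherali and Adams \cite{SA}, multiplying by all the variables, including the continuous ones. A \textit{lifted solution of degree $r$} is a linear functional $\pE$ on the polynomials in $\bs$ of degree at most $r$ such that:
\begin{itemize}
\item $\pE[1]=1$, and $\pE$ is nonnegative on monomials;
\item $\pE$ vanishes on all multiples, of degree at most $r$, of the linear forms defining \eqref{eq:cone}, of $\sigma_0-1$, and of $y_a^2-y_a$ for $a\in A$.
\end{itemize}
This is a linear system of size $K^{O(r)}$. If $\theta\ge\OPT$, then evaluation at an optimal MIP solution satisfies it. Put $\overline{\bs}=\pE[\bs]$. If $\overline\sigma_j>0$, then $\pE_j[p]=\pE[\sigma_jp]/\overline\sigma_j$ is a lifted solution of degree $r-1$.

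For a network or block $H$, let $y_H$ be the sum of $y_a$ over the arcs of $H$ leaving its first terminal. Define
\[
x_H=\pE[y_H],\qquad \mathbf Z^H=\pE[y_H\bs]\in\mathcal C,
\]
the latter for $r\ge2$. Flow conservation gives $\mathbf Z^G=\overline{\bs}$ and $\mathbf Z^B=\mathbf Z^H$ for each block $B$ of a network $H$. Also, $\mathbf Z^B$ is the sum of the vectors of the branches of $B$. In particular $\mathbf Z^B\le\overline{\bs}$. The same relations hold for the numbers $x_H=Z^H_0$.

The first lemma combines independent dominating vectors at a cost governed by their second moments rather than by their sum.

\begin{lemma}\label{lem:merge}
Let $(P_i,\mathbf X^i)$ be independent random pairs with finite supports, where $\mathbf X^i\in\mathcal C$ dominates $P_i$ and the sets $P_i$ lie in fixed disjoint arc sets $A_i$. Suppose that $\mathbf Z\in\mathcal C$ and $v>0$ satisfy $\sum_i\E(X^i_j)^2\le vZ_j^2$ for every coordinate $j$. Then some random $\mathbf X\in\mathcal C$ dominates $\bigcup_iP_i$ and satisfies
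\[
\E X_j^2\le\Gamma vZ_j^2\quad\text{for all } j,\qquad\text{where }\Gamma=14+8\ln K .
\]
\end{lemma}

\begin{proof}
Coordinates with $Z_j=0$ vanish in every $\mathbf X^i$ and can be ignored. The vector $\mathbf D=\sum_i(\mathbf X^i-\E\mathbf X^i)$ satisfies \eqref{eq:cone}, and $\E D_j^2\le vZ_j^2$.

If $j$ is an arc of some $A_i$, call $i$ the \textit{owner} of $j$. Define
\[
u_j=\frac1{\sqrt v\,Z_j}\sum_{i\text{ not the owner of }j}(\E X^i_j-X^i_j).
\]
For a random variable $X\ge0$ and $h\ge0$, the inequality $e^{-x}\le1-x+x^2/2$, valid for $x\ge0$, gives $\E e^{h(\E X-X)}\le e^{h^2\E X^2/2}$. Hence $\Pr\{u_j\ge u\}\le e^{-u^2/2}$ for $u\ge0$, as in \cite{Maurer}. For $u^*=\max_j(u_j)_+$ it follows that
\[
\E(u^*)^2\le\int_0^\infty\min\{1,Ke^{-x/2}\}\,dx=2\ln K+2 .
\]

Set $\mathbf X=\sqrt v(1+u^*)\mathbf Z+\mathbf D$, which satisfies \eqref{eq:cone}. If $j$ has no owner, then $X_j\ge0$. If $i$ owns $j$, then $\E X^i_j\le\sqrt vZ_j$, and therefore $X_j\ge X^i_j\ge0$. Thus $\mathbf X\in\mathcal C$, and $\mathbf X$ dominates every $P_i$. Finally,
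\[
\E X_j^2\le2vZ_j^2\,\E(1+u^*)^2+2vZ_j^2\le(14+8\ln K)vZ_j^2.\qedhere
\]
\end{proof}

Call a branch $H$ of a block $B$ with $x_B>0$ \textit{admissible} if
\begin{equation}\label{eq:adm}
m_H\le2m_B\,x_H/x_B .
\end{equation}
The values $x_H$ of the admissible branches sum to at least $x_B/2$. A \textit{random route} through $B$ selects an admissible branch $H$ with probability proportional to $x_H$, hence at most $2x_H/x_B$. It then continues independently in each block of $H$, down to depth zero.

\begin{lemma}\label{lem:route}
Let $\pE$ have degree at least two. A random route through a network $H$ of depth $i$ with $x_H>0$ is dominated by a random $\mathbf X\in\mathcal C$ such that, for all $j$,
\begin{equation}\label{eq:net}
\E X_j^2\le(4\Gamma)^i\,m_H\,(Z^H_j/x_H)^2 .
\end{equation}
For a block $B$ of depth $i\ge1$ with $x_B>0$, the same holds with the bound
\begin{equation}\label{eq:block}
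\E X_j^2\le4(4\Gamma)^{i-1}\frac{m_B}{x_B^2}\sum_{H\text{ admissible in }B}(Z^H_j)^2 .
\end{equation}
\end{lemma}

\begin{proof}
If $H$ is a path, then $Z^H_a=\pE[y_a^2]=\pE[y_a]=x_H$ for each of its arcs. So $\mathbf X=\mathbf Z^H/x_H$ proves \eqref{eq:net} for $i=0$.

Assume \eqref{eq:net} for depth $i-1$. For a block $B$, use the vector of the selected branch. Averaging \eqref{eq:net} with weights at most $2x_H/x_B$ and applying \eqref{eq:adm} gives \eqref{eq:block}.

Now let $H$ be a network of depth $i$. For each of its blocks $B$ we have $x_B=x_H$, and the sum in \eqref{eq:block} is at most $(Z^B_j)^2=(Z^H_j)^2$. Lemma \ref{lem:merge} with $\mathbf Z=\mathbf Z^H/x_H$ and $v=4(4\Gamma)^{i-1}m_H$ gives \eqref{eq:net}.
\end{proof}

Next we describe the rounding procedure. Let
\[
\beta_k=\frac k{2k+1},\qquad F_k(M,\omega)=\omega+M^{\beta_k}\omega^{1-\beta_k}.
\]

\begin{lemma}\label{lem:round}
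Let $\pE$ have degree $k+1$. Consider arc-disjoint networks $H$ of depth $k$ in the decomposition, with at most $M$ arcs in total and with $x_H\ge1/\omega$. In randomized polynomial time one can find a route through each of them such that the union $P$ of these routes satisfies
\[
\E f(P)\le O(\log^kK)\,\theta\,F_k(M,\omega).
\]
\end{lemma}

\begin{proof}
For $k=0$, the vector $\omega\overline{\bs}$ dominates $P$, and \eqref{eq:dom} applies.

Let $k\ge1$ and $\beta=\beta_{k-1}$. Let $T$ be the least positive integer with $M\le\omega T^{2k+1}$. Then $\omega T^k\le2^kF_k(M,\omega)$, so it suffices to achieve expected cost $O(\log^kK)\theta\omega T^k$. We use the identities
\begin{equation}\label{eq:exp}
(1-2\beta)+(2k+1)\beta=k,\qquad \beta+2k(1-\beta)=k+1 .
\end{equation}
The blocks of the given networks are treated in three steps. By subadditivity we may add the resulting costs.

\textit{Step 1: branches with large flow.} In every block $B$ that has an admissible branch $H$ with $x_H/x_B\ge1/T$, select one such branch. Group the selected branches by the power of two $\eta$ with $\eta\le x_H/x_B<2\eta$. Then $\eta>1/(2T)$, and by \eqref{eq:adm} there are $O(\log K)$ groups. A group has at most $4\eta M$ arcs, and its members satisfy $x_H\ge\eta/\omega$. Route each group recursively. By \eqref{eq:exp},
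\[
F_{k-1}(4\eta M,\omega/\eta)=\omega/\eta+4^\beta\eta^{2\beta-1}M^\beta\omega^{1-\beta}
\le2\omega T+2\omega T^k .
\]
So this step has expected cost $O(\log^kK)\theta\omega T^k$. In every remaining block $B$, each admissible branch has at most $2m_B/T$ arcs.

\textit{Step 2: conditioning.} For a coordinate $j$ with $\overline\sigma_j>0$, put
\[
p_B^j=\max_{H\text{ admissible in }B}Z^H_j/\overline\sigma_j=\max_{H\text{ admissible in }B}\pE_j[y_H].
\]
Suppose that for some $j$ and $\tau\in(0,1]$ the remaining blocks with $p^j_B\ge\tau$ have $M'\ge T^{2k}/\tau$ arcs in total. Select a maximizing branch in each of these blocks. The selected branches have at most $2M'/T$ arcs, and they satisfy $\pE_j[y_H]\ge T^{2k}/M'$. Route them recursively using $\pE_j$, and remove their blocks. By \eqref{eq:exp},
\[
F_{k-1}(2M'/T,\,M'/T^{2k})=M'T^{-2k}+2^\beta M'T^{-k-1}\le3M'T^{-k-1}.
\]
Repeat as long as such $j$ and $\tau$ exist; only the values $\tau=p^j_B$ need to be tried. The numbers $M'$ sum to at most $M\le\omega T^{2k+1}$. So this step has expected cost $O(\log^{k-1}K)\theta\omega T^k$.

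\textit{Step 3: random routes.} For every $j$ with $\overline\sigma_j>0$, the blocks that still remain satisfy
\[
\sum_Bm_Bp^j_B=\int_0^1\sum_{B:\,p^j_B\ge\tau}m_B\,d\tau\le\int_0^1\min\{m,T^{2k}/\tau\}\,d\tau\le(1+\ln m)T^{2k}.
\]
Take independent random routes through them. Since $\mathbf Z^B\le\overline{\bs}$, the sum in \eqref{eq:block} is at most $p^j_B\overline\sigma_j^2$, and it vanishes if $\overline\sigma_j=0$. Hence Lemma \ref{lem:merge} applies with $\mathbf Z=\overline{\bs}$ and
\[
v=4(4\Gamma)^{k-1}(1+\ln m)\,\omega^2T^{2k}.
\]
By \eqref{eq:dom} and $\overline\sigma_0=1$, the expected cost of this step is at most
\[
\theta\sqrt{\Gamma v}=O(\log^{(k+1)/2}K)\,\theta\omega T^k .
\]

The recursive calls at each depth concern disjoint nonempty arc sets, so there are at most $km$ of them. The dominating vectors are used only in the analysis.
\end{proof}

Step 2 is related to the greedy step of \cite{CMV}, which guesses one red element of an optimal solution. Steps 1 and 3 allow us to handle nested choices and arbitrary matrices $\mathbf B$, with entries of either sign.

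\begin{theorem}\label{thm:depth}
For every fixed $k\ge1$, DRSPP on networks of depth $k$ has a randomized polynomial-time algorithm with ratio $O\big(m^{k/(2k+1)}\log^k(m+D_0)\big)$.
\end{theorem}

\begin{proof}
Compute $\theta_0=\min_P\max_{a\in P}f(\{a\})$ by solving a bottleneck path problem. Then $\theta_0\le\OPT\le m\theta_0$. If $\theta_0=0$, the bottleneck path is optimal. Otherwise take the first $\theta$ among $\theta_0,2\theta_0,4\theta_0,\ldots$ for which a lifted solution of degree $k+1$ exists. It satisfies $\theta\le2\,\OPT$. Apply Lemma \ref{lem:round} to $G$ with $M=m$ and $\omega=1$, and use Markov's inequality.
\end{proof}

\section{General case}\label{sec:general}

\subsection{Solution approach}

The following bound uses threshold rounding of the kind found in \cite{GKTW,HMS,KZ18}. We include the proof for completeness.

\begin{theorem}\label{thm:sqrt}
DRSPP on arbitrary networks has a deterministic polynomial-time algorithm with ratio $\sqrt m$.
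\end{theorem}

\begin{proof}
By trying at most $m$ values, we may assume that we know the largest value $\theta\le\OPT$ of $f(\{a\})$ on an optimal path. Delete the arcs with larger values. Using \eqref{F3}, find a fractional unit flow $\mathbf x$ minimizing $f$, so that $f(\mathbf x)\le\OPT$.

Let $\tau=\sqrt m/2$, and let $P$ be a shortest path for the lengths $(1-\tau x_a)_+$. By flow decomposition, its length is at most $\sum_ax_a(1-\tau x_a)_+\le m/(4\tau)=\sqrt m/2$. Since $1\le\tau x_a+(1-\tau x_a)_+$,
\[
f(P)\le\tau f(\mathbf x)+\theta\sum_{a\in P}(1-\tau x_a)_+\le\sqrt m\,\OPT.\qedhere
\]
\end{proof}

\subsection{Agreement between partial assignments}\label{subsec:agree}

The lower bounds use the following standard assumption \cite{IPZ}.

\medskip\noindent\textbf{Randomized ETH.} There is no bounded-error randomized algorithm that decides the satisfiability of 3-CNF formulas with $n_0$ clauses in time $2^{o(n_0)}$.

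\medskip
We also use the quasi-linear PCP theorem \cite{BSS,Dinur}; see Theorem 6 of \cite{DM}. It provides constants $c,d,\rho>0$ and a polynomial-time map from 3-CNF formulas with $n_0$ clauses to 3-CNF formulas $\Phi$ with $n=O(n_0\log^cn_0)$ variables, each occurring in at most $d$ clauses. Satisfiable formulas are mapped to satisfiable ones. Unsatisfiable formulas are mapped to \textit{far} ones, for which every assignment violates at least $\rho n$ clauses.

Fix positive integers $L,C$ and a number $\delta\in(0,1)$; these constants are chosen in Section \ref{subsec:instances}. Put
\[
\overline\ell=2^{\lceil2000C/\delta\rceil},\qquad \overline w=4\overline\ell L,\qquad
\gamma=\frac1{\lceil\log^{c+1}n\rceil},\qquad q=2^{\lfloor\gamma^{7\overline w}n\rfloor}.
\]
From now on $n$ is sufficiently large. Entropy $\Ent$ and mutual information $\Inf$ are taken to base $q$.

The elements of $[q]$ are called \textit{colors}. As in \cite{DM}, we work with random parts of the formula. For each color $z$, let $T_z$ contain each variable independently with probability $\gamma$. For $S\subseteq[q]$ put $U_S=\bigcap_{z\in S}T_z$, where $U_\emptyset$ is the set of all variables. An \textit{item} is a variable or a clause. A set of variables contains a clause if it contains all the variables of that clause.

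\begin{lemma}\label{lem:sets}
With probability $1-o(1)$, all the sets $T_z$ have at most $2\gamma n$ elements and the following holds. For every integer $w\in[\overline w]$ and every set $\Delta$ of at least $\gamma^wn$ items, there is a set $E_w(\Delta)$ of at most $\gamma^{-7w}$ colors such that $U_S$ contains an item of $\Delta$ whenever $|S|\le w$ and $S\cap E_w(\Delta)=\emptyset$.
\end{lemma}

\begin{proof}
The size bound fails with probability at most $qe^{-\gamma n/3}=o(1)$.

We may assume that $3(d+1)\le1/\gamma$. Then there are at most $n/(3\gamma)$ items, and each item shares a variable with at most $1/\gamma$ items. So $\Delta$ includes at least $\gamma^{w+1}n$ items with disjoint variable sets.

Let $M=\gamma^{-4w-2}$, and fix $M$ disjoint nonempty color sets $S$ of size at most $w$. Each of these items lies in each $U_S$ with probability at least $\gamma^{3w}$, and these events are independent. The probability that none occurs is at most $\exp(-M\gamma^{4w+1}n)=e^{-n/\gamma}$. The number of choices of $\Delta$ and of the color sets is at most $2^{n/(3\gamma)}q^{wM}\le e^{2n/(3\gamma)}$.

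Hence, with probability $1-o(1)$, there are no $w$ and $\Delta$ with $M$ disjoint color sets of size at most $w$ whose sets $U_S$ contain no item of $\Delta$. Let $E_w(\Delta)$ be the union of a maximal disjoint family of such color sets. Its size is at most $wM\le\gamma^{-7w}$.
\end{proof}

Fix sets $T_z$ with these properties. A \textit{view} is a pair $V=(S,\alpha)$, where $1\le|S|\le L$ and $\alpha$ is an assignment to $U_S$ that satisfies every clause contained in $U_S$. We write $S(V)=S$.

A \textit{link} consists of two views $V,V'$ with disjoint color sets, together with a color set $S\supseteq S(V)\cup S(V')$ of size at most $L$, such that the two assignments agree on $U_S$. The link \textit{uses} the colors in $S$. Its \textit{petal} at $V$ is $S\setminus S(V)$.

The next lemma says that the links of a far formula cannot be spread out at every view. It is essential that $C$ is arbitrary, so that there may be far more views than colors.

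\begin{lemma}\label{lem:spread}
Let $\Phi$ be far, and let $\mathcal L$ be a nonempty set of links among at most $q^C$ views. Then there are a view $V$ incident to $\mathcal L$ and a color that lies in the petal at $V$ of more than a fraction $p=8q^{-\delta/2}$ of the links of $\mathcal L$ at $V$.
\end{lemma}

\begin{proof}
Suppose not, and regard $\mathcal L$ as a multigraph on its incident views. Call $V,V'$ \textit{$\ell$-close} if, for every set $Q$ of at most $q^{\delta/4}$ colors disjoint from $S(V)\cup S(V')$, they are joined by a walk of length at most $\ell$ that uses no color of $Q$.

\textit{The endpoints of a random walk are usually close.} Let $V_0,V_1,\ldots$ be the stationary random walk that follows a uniformly chosen incident link at each step, with $V_0$ drawn proportionally to degree. This walk is reversible. We use the entropy increment method for random walks \cite{KV}. The function $h(\ell)=\Ent(V_\ell\mid V_0)$ takes values in $[0,C]$. Therefore some power of two $\ell\le\overline\ell$ has $h(2\ell)-h(\ell)\le\delta/2000$. Let $R$ record the first $\ell$ steps, including their links. By the Markov property,
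\begin{equation}\label{eq:inc}
\Inf(R;V_{2\ell}\mid V_0)=h(2\ell)-h(\ell)\le\delta/2000 .
\end{equation}

For each pair that is not $2\ell$-close, fix a witnessing set $Q(V,V')=Q(V',V)$. For the other pairs let $Q(V,V')=\emptyset$. Let $\pi$ be the probability that $R$ uses a color of $Q(V_0,V_{2\ell})$.

Consider the comparison distribution in which $R$ and $V_{2\ell}$ are drawn independently given $V_0$. The first link of $R$ that uses a color of $Q(V_0,V_{2\ell})$ has this color in its petal at the view it leaves. So under the comparison distribution the event has probability at most $\ell q^{\delta/4}p\le q^{-\delta/5}$. The relative entropy of the true distribution with respect to the comparison distribution is \eqref{eq:inc}. The data processing inequality gives
\[
\pi\delta/5-\log_q2\le\delta/2000,
\]
and so $\pi\le1/200$. By reversibility the same bound holds for the last $\ell$ steps. If $V_0$ and $V_{2\ell}$ are not $2\ell$-close, then one of the two halves uses a color of $Q(V_0,V_{2\ell})$. This has probability at most $1/100$.

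\textit{Many views are pairwise close.} Given $V_\ell$, the views $V_0$ and $V_{2\ell}$ are independent and identically distributed. Fix a value of $V_\ell$ for which they fail to be $2\ell$-close with probability at most $1/100$, and call their common distribution $\psi$. The colors of a view lie in the petal of any link that leads to it, taken at the other end. Hence
\begin{equation}\label{eq:psi}
\psi\{V:\ z\in S(V)\}\le p\qquad\text{for every color } z .
\end{equation}

Let $\mathcal V_0$ consist of the views that are $2\ell$-close to a set of views of $\psi$-measure at least $0.9$. By Markov's inequality, $\psi(\mathcal V_0)\ge0.9$. Take $V,V'\in\mathcal V_0$ and a set $Q$ as in the definition of closeness. Since $0.8-q^{\delta/4}p>0$, some view is $2\ell$-close to both and has no color in $Q$. Concatenating two walks through it shows that $V$ and $V'$ are $4\ell$-close.

\textit{Close views nearly agree.} Let $\Delta$ be the set of variables on which $V,V'\in\mathcal V_0$ are both defined and differ. Suppose that $|\Delta|\ge\gamma^{\overline w}n$. Since $\gamma^{-7\overline w}\le q^{\delta/4}$, some walk of length at most $4\ell$ from $V$ to $V'$ avoids $E_{\overline w}(\Delta)\setminus(S(V)\cup S(V'))$. Let $S'$ be the set of colors outside $S(V)\cup S(V')$ that this walk uses. Then $|S'|\le\overline w$ and $S'\cap E_{\overline w}(\Delta)=\emptyset$, so some variable of $\Delta$ lies in $U_{S'}$. This variable also lies in $U_{S(V)}\cap U_{S(V')}$. Every link of the walk therefore preserves its value, a contradiction. Thus $|\Delta|<\gamma^{\overline w}n$.

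\textit{Decoding.} By \eqref{eq:psi}, we can greedily choose $\gamma^{-7L}+1$ views in $\mathcal V_0$ with disjoint color sets. Any set of at most $\gamma^{-7L}$ colors is avoided by one of them. By Lemma \ref{lem:sets} with $w=L$, fewer than $\gamma^Ln\le\gamma n$ clauses are contained in none of their domains. The number of variables on which some two of them differ is at most $\gamma^{-14L}\gamma^{\overline w}n\le\gamma n$. Give each variable its value in the first chosen view that defines it, and an arbitrary value if there is none. This assignment violates at most $(d+1)\gamma n<\rho n$ clauses, although $\Phi$ is far.
\end{proof}

Consequently, in every link one of the two views predicts one of the other colors.

\begin{lemma}\label{lem:predict}
Let $\Phi$ be far, and let $\mathcal V$ be a set of at most $q^C$ views. There are sets $W(V)$ of at most $q^\delta$ colors, $V\in\mathcal V$, such that every link within $\mathcal V$ has an endpoint $V$ at which its petal meets $W(V)$.
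\end{lemma}

\begin{proof}
Start with empty sets $W(V)$. Let $\mathcal L$ be the set of links that do not yet have the required property, and let $\deg$ denote degrees in $\mathcal L$. If $\deg V>0$, call a color \textit{popular} at $V$ if it lies in the petal at $V$ of at least $q^{-\delta/2}\deg V$ links. At most $Lq^{\delta/2}$ colors are popular at $V$. Add them to $W(V)$, simultaneously for all $V$.

We claim that this round settles at least half of $\mathcal L$. Otherwise more than $|\mathcal L|/2$ links remain. Among them, repeatedly delete all the links at a view whose current degree is positive and less than $(\deg V)/8$. At most $\sum_V(\deg V)/8=|\mathcal L|/4$ links are deleted, so some survive. At each view incident to a surviving link, every color lies in at most a fraction $8q^{-\delta/2}$ of the surviving petals. This contradicts Lemma \ref{lem:spread}.

There are at most $q^{2C+L}$ links, so $O(\log q)$ rounds settle all of them. At the end $|W(V)|=O(q^{\delta/2}\log q)\le q^\delta$.
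\end{proof}

\subsection{Construction of the hard instances}\label{subsec:instances}

Fix $k\ge1$ and $\varepsilon\in(0,1)$, and choose
\[
\zeta=\frac\varepsilon{2k},\quad \delta=\frac\zeta3,\quad r=\Big\lceil\frac{6k}\zeta\Big\rceil,\quad
\kappa=r^{k+1},\quad L=\kappa^k,\quad C=k+1+L .
\]
A \textit{label} is a pair $(z,\alpha)$ such that $(\{z\},\alpha)$ is a view.

A random \textit{test} is built on the complete $\kappa$-ary tree of height $k$, whose $L$ leaves have height zero. Give the leaves a uniformly random tuple $\mathbf z=(z_i)$ of distinct colors. For a tree node $v$, let $S_v$ be the set of colors of the leaves in its subtree. For every internal node $v$, independently choose a uniformly random function
\[
h_v:\{0,1\}^{U_{S_v}}\to[q].
\]
Define networks $G_v$ recursively. For a leaf, $G_v$ is a single arc. For an internal node, $G_v$ has $q$ parallel branches indexed by $[q]$. Each branch is a series composition of fresh copies of $G_{v'}$, one for each child $v'$ of $v$. The network of the test is that of the root. It is a block of depth $k$ with $Lq^k$ arcs.

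An arc is specified by a leaf $i$ and by the branch indices $a_1,\ldots,a_k$ at the ancestors $v_1,\ldots,v_k$ of $i$. A label $(z,\alpha)$ \textit{covers} this arc if
\[
z=z_i\qquad\text{and}\qquad h_{v_j}\big(\alpha|_{U_{S_{v_j}}}\big)=a_j\quad\text{for all }j\in[k].
\]
A set $\Lambda$ of labels \textit{passes} the test if it covers all the arcs of some route. A route amounts to one branch index for each internal node of the tree. Hence $\Lambda$ passes exactly when there are labels $(z_i,\alpha_i)\in\Lambda$, one for each leaf, such that at every internal node $v$ the restrictions of the assignments below $v$ have the same value of $h_v$.

\begin{lemma}\label{lem:test}
Let $\Phi$ be far. A fixed set $\Lambda$ of at most $q^{k+1-\varepsilon}$ labels passes a random test with probability at most $1/16$.
\end{lemma}

\begin{proof}
Suppose not. For each outcome in which $\Lambda$ passes, fix labels $(z_i,\alpha_i)$ as above. Apply Lemma \ref{lem:predict} to the views $(S,\alpha|_{U_S})$ with $(z,\alpha)\in\Lambda$, $z\in S$ and $|S|\le L$. There are at most $q^C$ of them.

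For a leaf $i$ and $0\le j\le k$, let $v$ be the ancestor of $i$ at height $j$. Let $\mathbf z_i^j$ be the tuple of colors in the subtree of $v$, let $\alpha_i^j$ be the restriction of $\alpha_i$ to $U_{S_v}$, and put $V_i^j=(S_v,\alpha_i^j)$. In addition, let $\mathbf z_i^{k+1}=\mathbf z$, and let $\alpha_i^{k+1}$ be the empty assignment.

The \textit{pattern} of a passing outcome records which equalities $\alpha_i^j=\alpha_{i'}^j$ hold, for leaves with a common ancestor at height $j$, and which inclusions $z_{i'}\in W(V_i^j)$ hold. The number of patterns is bounded by a constant. So for some pattern, the event $\mathcal E$ that $\Lambda$ passes with this pattern has probability $\Omega(1)$. All entropies below are conditional on $\mathcal E$.

Given $\mathcal E$, each value of $\mathbf z$ has probability $O(q^{-L})$. Thus $\Ent(\mathbf z)\ge L-o(1)$, and each $z_i$ has entropy $1-o(1)$ even given the other colors. Define
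\[
e_{i,j}=\Ent(\alpha_i^j\mid\mathbf z_i^j).
\]
Since $(z_i,\alpha_i)\in\Lambda$,
\begin{equation}\label{eq:upper}
e_{i,0}\le k-\varepsilon+o(1)\qquad\text{for every leaf } i .
\end{equation}
For $j<k$, call a leaf $i$ \textit{good at height $j$} if there is $g\in\{j+1,\ldots,k+1\}$ with
\begin{equation}\label{eq:good}
e_{i,j}-e_{i,g}\ge\min\{g,k\}-j-\zeta .
\end{equation}

\textit{Claim. Every node of height $j+1$ has a child all of whose leaves are good at height $j$.}

The claim proves the lemma. Indeed, by descending from the root through such children, we reach a leaf $i$ that is good at every height below $k$. Start from $j=0$ and apply \eqref{eq:good} repeatedly, replacing $j$ by $g$, until $j\ge k$. This takes at most $k$ steps and gives $e_{i,0}\ge k-k\zeta=k-\varepsilon/2$, contrary to \eqref{eq:upper}.

To prove the claim, suppose that each of the $\kappa$ children has a leaf that is not good at height $j$, and select one such leaf per child. For $g=j+1,\ldots,k+1$, partition the selected leaves according to the value of $\alpha_i^g$. For $g=j$, take the partition into singletons. These partitions are determined by the pattern. Each coarsens the preceding one, and the last has a single class. Since $\kappa>(r-1)^{k+1}$, some class at some height $g$ is a union of at least $r$ classes of height $g-1$. We obtain a set $I$ of $r$ selected leaves whose restrictions coincide at height $g$ and are pairwise different at each of the heights $j+1,\ldots,g-1$.

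The restriction $\alpha_i^g$ is a function of $\alpha_i^j$ and $\mathbf z_i^g$. The chain rule therefore gives
\begin{equation}\label{eq:split}
e_{i,j}-e_{i,g}=\phi_i+\iota_i,\qquad
\phi_i=\Ent(\alpha_i^j\mid\alpha_i^g,\mathbf z_i^g),\qquad
\iota_i=\Inf(\alpha_i^j;\mathbf z_i^g\mid\mathbf z_i^j).
\end{equation}

\textit{The cost of collisions.} Let $X=(\alpha_i^j)_{i\in I}$, and fix a value of $(\mathbf z,X)$ that occurs on $\mathcal E$. It can occur only if, at each of the $g-j-1$ common ancestors of heights $j+1,\ldots,g-1$, the hash function takes a single value on $r$ specified distinct inputs. Its probability given $\mathcal E$ is therefore $O(q^{-L-(r-1)(g-j-1)})$. As $\Ent(\mathbf z)\le L$,
\[
\Ent(X\mid\mathbf z)\ge(r-1)(g-j-1)-o(1).
\]
On the other hand, the leaves of $I$ share their restriction at height $g$. By \eqref{eq:upper}, this restriction has entropy at most $k$ given $\mathbf z$. Hence $\Ent(X\mid\mathbf z)\le k+\sum_{i\in I}\phi_i$, and
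\begin{equation}\label{eq:phi}
\sum_{i\in I}\phi_i\ge(r-1)(g-j-1)-k-o(1).
\end{equation}

\textit{The cost of agreement.} Suppose that $g\le k$. Any two of the views $V_i^j$, $i\in I$, form a link with the color set of their common ancestor of height $g$. By Lemma \ref{lem:predict}, for all but at most one $i\in I$ there is a coordinate $z_{i'}$ of $\mathbf z_i^g$, not belonging to $\mathbf z_i^j$, with $z_{i'}\in W(V_i^j)$. Because the pattern is fixed, the same pairs $(i,i')$ work throughout $\mathcal E$. For such a pair,
\[
\iota_i\ge\Ent(z_{i'}\mid\mathbf z_i^j)-\Ent(z_{i'}\mid\mathbf z_i^j,\alpha_i^j)\ge1-\delta-o(1).
\]
Thus
\begin{equation}\label{eq:iota}
\sum_{i\in I}\iota_i\ge(r-1)(1-\delta)-o(1)\qquad\text{if } g\le k .
\end{equation}

Combine \eqref{eq:split}, \eqref{eq:phi} and \eqref{eq:iota}, using only $\iota_i\ge0$ when $g=k+1$. In both cases,
\[
\frac1r\sum_{i\in I}(e_{i,j}-e_{i,g})\ge\min\{g,k\}-j-\delta-\frac{2k}r-o(1).
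\]
Since $\delta+2k/r\le2\zeta/3$, some leaf of $I$ is good at height $j$. This contradiction proves the claim.
\end{proof}

The instance of DRSPP is the series composition of $q^{k+1}$ independent tests. It has depth $k$ and $m=Lq^{2k+1}$ arcs. Every arc has support $[0,1]$ and no other probability constraint. For each label $\lambda$, let $A_\lambda$ be the set of arcs that it covers in all the tests, and impose
\begin{equation}\label{eq:constraints}
\E_{\mathbb Q}\Big\{\sum_{a\in A_\lambda}c_a\Big\}\le1 .
\end{equation}
There are $D_0\le q\,2^{2\gamma n}<2^{3\gamma n}$ such constraints.

\begin{lemma}\label{lem:gap}
If $\Phi$ is satisfiable, then $\OPT\le q$. If $\Phi$ is far, then $\OPT\ge q^{k+1-\varepsilon}/(2L)$ with probability $1-o(1)$.
\end{lemma}

\begin{proof}
The restrictions of a satisfying assignment to the sets $T_z$ give $q$ labels that pass every test. So some $s$--$t$ path lies in the union of $q$ sets $A_\lambda$. By \eqref{eq:constraints}, its worst-case cost is at most $q$.

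Let $\Phi$ be far. By Lemma \ref{lem:test}, a fixed set of at most $q^{k+1-\varepsilon}$ labels passes at least half of the tests with probability at most
\[
2^{q^{k+1}}16^{-q^{k+1}/2}=2^{-q^{k+1}} .
\]
There are at most $2^{3\gamma nq^{k+1-\varepsilon}}$ such sets, and $n=o(q^\varepsilon)$. So with probability $1-o(1)$ each of them fails more than half of the tests. Assume that this happens.

Let $P$ be any $s$--$t$ path; it has $Lq^{k+1}$ arcs. As long as some label covers at least $Lq^\varepsilon$ arcs of $P$ that are not yet covered, select that label. At most $q^{k+1-\varepsilon}$ labels are selected. Hence the set $P'$ of arcs of $P$ left uncovered has at least $q^{k+1}/2$ elements, and each $A_\lambda$ contains fewer than $Lq^\varepsilon$ of them. The point mass at $\mathbf 1_{P'}/(Lq^\varepsilon)$ therefore belongs to $\mathcal Q$. It gives $P$ a cost of at least $q^{k+1-\varepsilon}/(2L)$.
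\end{proof}

\subsection{Complexity of approximation}

We can now show that the exponents in Theorems \ref{thm:depth} and \ref{thm:sqrt} are optimal.

\begin{theorem}\label{thm:hard}
Assume randomized ETH, and fix $k\ge1$ and $\varepsilon>0$. No randomized polynomial-time algorithm has ratio $m^{k/(2k+1)-\varepsilon}$ for DRSPP on networks of depth $k$. This holds even if all supports are $[0,1]$, each expectation constraint bounds the total expected cost of a set of arcs by $1$, and $D_0\le m^{(\log\log m)^{O(1)}}$.
\end{theorem}

\begin{proof}
We may assume that $\varepsilon<1$. Given a formula with $n_0$ clauses, apply the PCP theorem and sample the sets $T_z$. Stop with an arbitrary answer if one of them has more than $2\gamma n$ elements. Otherwise build the instance above, writing out all the hash functions and constraints. This takes time $2^{O(\gamma n)}$. Since $\log_2q\ge\gamma^{7\overline w}n/2$ and $1/\gamma=(\log\log q)^{O(1)}$, the bound on $D_0$ holds.

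By Lemmas \ref{lem:sets} and \ref{lem:gap}, with probability $1-o(1)$ the optimal value is at most $q$ in the satisfiable case and at least $q\cdot q^{k-\varepsilon}/(2L)$ otherwise. Moreover,
\[
m^{k/(2k+1)-\varepsilon}\le Lq^{k-3\varepsilon}<q^{k-\varepsilon}/(2L).
\]
So running the supposed algorithm and evaluating its path by \eqref{F3} decides satisfiability with error at most $1/3+o(1)$. The total time is $2^{O(\gamma n)}=2^{o(n_0)}$, contrary to randomized ETH.
\end{proof}

The last theorem covers the data-driven setting of \cite{KPB}, in which the expectation constraints come from observed totals along complete paths.

\begin{theorem}\label{thm:half}
Assume randomized ETH, and fix $\varepsilon>0$. No randomized polynomial-time algorithm has ratio $m^{1/2-\varepsilon}$ for DRSPP. This holds even if the network is series-parallel of depth $O(1/\varepsilon)$, every expectation constraint is an upper bound on the expected total cost of an $s$--$t$ path, and $D_0\le m^{(\log\log m)^{O(1)}}$.
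\end{theorem}

\begin{proof}
We may assume that $\varepsilon<1/2$. Let $k=\lceil1/\varepsilon\rceil$, so that $k/(2k+1)\ge1/2-\varepsilon/4$. Take the instances of Theorem \ref{thm:hard} for this $k$ and for $\varepsilon/4$, and let $m_0$ be their number of arcs. Add a \textit{bypass} arc with support $[m_0,m_0+1]$ parallel to every arc. The depth becomes $k+1$, and the number of arcs becomes $m=2m_0$.

The leaves of a test have distinct colors, so $A_\lambda$ has at most one arc in each test. Hence some $s$--$t$ path $P_\lambda$ consists of all the arcs of $A_\lambda$ and otherwise only of bypass arcs. Replace \eqref{eq:constraints} by
\[
\E_{\mathbb Q}\Big\{\sum_{a\in P_\lambda}c_a\Big\}\le1+m_0\,|P_\lambda\setminus A_\lambda| .
\]
The new constraints imply the old ones. Conversely, every previously feasible cost vector extends to a feasible one by giving each bypass arc cost $m_0$. Thus paths without bypass arcs keep their worst-case costs. All other paths cost at least $m_0$, which is at least the old optimal value. So the optimal value is unchanged, and the gap still exceeds $m_0^{1/2-\varepsilon/2}\ge m^{1/2-\varepsilon}$ for large $m_0$.
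\end{proof}

\begin{remark}
The instances in Theorems \ref{thm:hard} and \ref{thm:half} contain only support and expectation constraints, and both algorithms work directly with \eqref{F2}. All four theorems therefore hold for the min-max shortest path problem with an uncertainty polytope in $\mathbb R^A_+$ given by inequalities.\hfill$\square$
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Under randomized ETH, linear expectation constraints turn a polynomially solvable routing problem into one whose approximation exponent, in terms of the number of arcs, is exactly $1/2$. Upper bounds on path totals are enough to cause this. The short solution times observed in \cite{KPB} thus cannot be explained by the path structure of the constraints alone. On series-parallel networks of depth $k$ the exponent is exactly $k/(2k+1)$, and a lifting of degree $k+1$ of the MIP formulation attains it.

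Two limitations remain. Our hard instances have slightly more than polynomially many constraints, and we do not know the exponent when $D_0$ is bounded by a fixed polynomial in $m$. We also do not know whether randomized ETH can be replaced by $P\ne NP$.

\end{document}
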